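# A Short Proof for Distributed Ensemble Clustering: Sampling in Place of Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose each of the $m$ nodes of a tree holds a clustering of the same $N$ objects into $k$ clusters, and we want a consensus under the minimum weight matching distance. Ding, Su and Xu gave a 6-approximation algorithm, and then lowered its communication cost by a Johnson–Lindenstrauss (JL) projection, which succeeds with high probability. We show that their final guarantee needs no projection. For any fixed $c\ge1$, the best of $O(\log km)$ randomly chosen inputs is a 3-approximation with probability at least $1-(km)^{-c}$. For any failure parameter $\eta$, this method attains failure probability $\max\{\eta,(km)^{-c}\}$ within their communication bound. The proof consists of one variance identity, Markov's inequality and a count of bits. We also prove their statement about the projected algorithm itself, with a smaller ratio. Only that part uses the JL lemma.

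**CCS Concepts:** •Networks → Network algorithms

**Keywords:** Ensemble Clustering; Communication Complexity; Random Sampling

## 1. INTRODUCTION

Ensemble clustering [12] merges several partitions of one dataset into a single partition. In a sensor network the partitions sit at different nodes, so a method is judged by the bits it transmits as well as by the quality of its answer.

Ding, Su and Xu [4] introduced this distributed problem and solved it in three stages. They choose the best of a few random inputs and improve it by Lloyd-type rounds [10]. They implement both steps on a spanning tree. Finally, they run the algorithm on a random low dimensional projection and lift the result back. The last stage gives their best communication bound and takes most of their analysis.

**Related work.** Ding and Liu [3] restate the approximation and projection results of [4] for general point sets. The shortest analysis we know combines two later papers on Wasserstein barycenters. Von Lindheim [9, Propositions 4.2–4.4] shows that a random input has expected cost at most twice the optimum, and that averaging rounds do not increase the cost. Izzo, Silwal and Zhou [7, Theorem 3.1] show that a JL projection preserves the cost of every assignment. To reach the final bound of [4], this route still needs a concentration inequality, a union bound over all pairs of clusters, and a lifting step. Qiao et al. [11] recently studied decentralized barycenters under gossip communication.

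Matching all inputs to one of them is the hub heuristic of Bandelt, Crama and Spieksma [2], and sampling for metric medians appears in Indyk [6]. Our Lemma 1 is the one-sample case of the centroid argument of Inaba, Katoh and Imai [5], applied to optimally relabeled inputs. The ratio 3 also follows from [9] by Markov's inequality, so we do not claim it as new.

**Our contributions.** **(1).** We obtain the final ratio, success probability and communication bound of [4] by sampling alone (Theorem 3), where "high probability" has its usual meaning $1-(km)^{-c}$. The projection, its concentration bound, the lifting step and the averaging rounds all drop out of the proof. To our knowledge this has not been observed before. **(2).** We derive the statements of [4] about its own algorithms from the same lemma, for any number of rounds (Theorems 1, 2 and 4). Theorem 4 concerns a random projection and does use the JL lemma. Its proof shortens the arguments of [4, 7] and is not a new method.

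## 2. PRELIMINARIES

We assume $k,m\ge2$, since otherwise the problem is trivial. We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Frobenius norm.

The $j$-th input is a matrix $X_j\in\{0,1\}^{k\times N}$ whose rows are the indicator vectors of its clusters, some of which may be empty. Each column contains exactly one 1. The squared distance between two rows is the size of the symmetric difference of the two clusters.

**Definition 1 (Ensemble Clustering).** *For $T\in\mathbb R^{k\times N}$, let*
$$\Delta(T,X)=\min_P\|T-PX\|^2,\qquad F(T)=\sum_{j=1}^m\Delta(T,X_j),$$
*where $P$ ranges over the $k\times k$ permutation matrices. Let $\mathrm{OPT}=\min_TF(T)$. We call $T$ an $\alpha$-approximation if $F(T)\le\alpha\,\mathrm{OPT}$.*

This is the relaxed objective of [4]. Restricting $T$ to hard clusterings can only raise the optimum, so all our ratios hold against that optimum too.

### 2.1 The Network Model and the Guarantees to Be Proved

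Node $j$ of a rooted tree $\mathbb H$ stores $X_j$, and the root must output the answer. Nodes know $k$, $m$, $N$ and their own index. The *communication cost* is the number of bits sent, summed over all edges.

Let $\eta,\epsilon\in(0,1)$ and $L=\lceil\log\frac1\eta\rceil$. Theorems 2–4 of [4] concern Algorithm 1 below, with $L$ samples and $s\ge1$ rounds. They assert the following.

**(G1)** The output is a 6-approximation with probability $1-\eta$, and the objective value converges. The time is $O((L+s)mk^2N)$, assuming $k\le N$.

**(G2)** On any tree, the same output is computed with $O((L\log(km)+sk\log m)Nm)$ bits.

**(G3)** After a shared random projection to dimension $O(\epsilon^{-2}\log km)$, the ratio is $6\left(\frac{1+\epsilon}{1-\epsilon}\right)^2$ and the communication cost is
$$O\Big(\frac{\log(km)}{\epsilon^2}\,km\,(L+s)\log(Nm)+kNm\log m\Big).\tag{1}$$

Guarantee (G3) also requires the projection to succeed, which happens "with high probability" [4, Lemma 5]. We fix any constant $c\ge1$ and take this to mean probability at least $1-(km)^{-c}$. The success probability in (G3) is then $1-\eta-(km)^{-c}$. Hidden constants may depend on $c$.

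## 3. A FORMULATION BY ALIGNMENTS

An *alignment* is a list $Y=(Y_1,\dots,Y_m)$ with $Y_j=P_jX_j$ for permutation matrices $P_j$. Let $\bar Y$ be its mean and $V(Y)=\sum_j\|Y_j-\bar Y\|^2$. Each column of $\bar Y$ is a probability vector, so $\bar Y$ is a fractional clustering.

Since $\sum_j(Y_j-\bar Y)=0$, expanding the squares gives, for every $T$,
$$\sum_{j=1}^m\|Y_j-T\|^2=V(Y)+m\|T-\bar Y\|^2.\tag{2}$$
By definition, $F(T)$ is the minimum of the left side over all alignments. Minimizing over $T$ as well shows that $\mathrm{OPT}=\min_YV(Y)$. Fix an alignment $Y^*$ attaining this minimum.

**Lemma 1.** *At least half of the indices $i$ are good, meaning that*
$$F(X_i)\le\sum_{j=1}^m\|Y^*_j-Y^*_i\|^2\le3\,\mathrm{OPT}.\tag{3}$$

**Proof.** The first inequality holds for every $i$, since $F(X_i)=F(Y_i^*)$ and $Y^*$ is an alignment. By (2), the middle term equals $\mathrm{OPT}+m\|Y_i^*-\bar Y^*\|^2$. The $m$ nonnegative numbers $m\|Y_i^*-\bar Y^*\|^2$ have average $\mathrm{OPT}$, so at least half of them are at most $2\,\mathrm{OPT}$. □

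## 4. THE ALGORITHM

### 4.1 Sampling and Averaging

The following is the algorithm of [4], with the number of samples left as a parameter.

> **Algorithm 1**
>
> **Input:** $X_1,\dots,X_m$ and integers $r\ge1$, $s\ge0$.
>
> 1. Draw $r$ independent uniform indices. Let $T$ be the sampled input with the smallest value of $F$.
> 2. Repeat $s$ times:
>    - (a) For each $j$, let $Z_j$ be a row permutation of $X_j$ nearest to $T$.
>    - (b) Replace $T$ by $\bar Z$.
>
> **Output:** $T$.

By Lemma 1, Step 1 draws a good index with probability at least $1-2^{-r}$, and then $F(T)\le3\,\mathrm{OPT}$. By (2), each round of Step 2 satisfies
$$F(\bar Z)\le V(Z)\le\sum_j\|Z_j-T\|^2=F(T).\tag{4}$$
Thus the objective value never increases. There are finitely many alignments, so it eventually becomes constant. Since (4) holds in every run, $s$ may also be chosen by stopping when the value is stable.

Each sample or round requires $m$ matchings. The Hungarian algorithm computes one in $O(k^2N+k^3)$ time, including the edge weights. Taking $r=L$ in the following theorem gives (G1).

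**Theorem 1.** *With probability at least $1-2^{-r}$, Algorithm 1 outputs a 3-approximation. Its objective value is nonincreasing and converges. If $k\le N$, it runs in $O((r+s)mk^2N)$ time.*

### 4.2 Running on a Tree

We count the bits on one edge of $\mathbb H$.

**Step 1.** For each sample, the root broadcasts an index $i$. Node $i$ floods $X_i$ through the tree as a list of $N$ labels, using $N\lceil\log k\rceil$ bits per edge. The values $\Delta(X_i,X_j)$ are then summed toward the root, and every partial sum is an integer in $[0,2Nm]$. One sample therefore costs $O(N\log k+\log(Nm))$ bits per edge. So does announcing the winner.

**Step 2.** Each node finds its $Z_j$ locally. These matrices are summed toward the root, which broadcasts the total $m\bar Z$. All entries sent are integers in $[0,m]$, so a round costs $O(kN\log m)$ bits per edge. A stopping test fits in the same bound, since $m^2F(T)$ is a sum of $m$ locally computed integers in $[0,2Nm^2]$.

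All arithmetic is exact and there are $m-1$ edges, which proves the next theorem.

**Theorem 2.** *On any tree, Algorithm 1 can be executed exactly with communication cost*
$$O\big(r\,Nm\log k+r\,m\log(Nm)+s\,kNm\log m\big).\tag{5}$$

Since $N\log k+\log(Nm)=O(N\log(km))$, taking $r=L$ gives (G2).

### 4.3 Reaching the Reduced Cost without Projection

**Key observation:** Guarantee (G3) already allows failure probability $(km)^{-c}$, and $O(\log km)$ samples achieve that. It also allows $O(kN\log m)$ bits per edge, through the last term of (1). This is enough to send all of those samples uncompressed, because
$$\log(km)\log k=\log^2k+\log m\log k\le2k+k\log m\le3k\log m.\tag{6}$$

**Theorem 3 (Main Theorem).** *Run Algorithm 1 with $r=\min\{L,\lceil c\log(km)\rceil\}$ and $s=0$. With probability at least $1-\max\{\eta,(km)^{-c}\}$, the output is a 3-approximation. On any tree, the communication cost is*
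$$O\big(L\,m\log(Nm)+kNm\log m\big).\tag{7}$$

**Proof.** By Lemma 1, the failure probability is at most $2^{-r}\le\max\{\eta,(km)^{-c}\}$. In (5), the first term is $O(kNm\log m)$ by (6), the second is $O(Lm\log(Nm))$, and the third is zero. □

For every $\epsilon\in(0,1)$ and $s\ge1$, the bound (7) is within (1), and the ratio and success probability are at least as good as in (G3). The protocol needs no shared randomness. Its output is a hard clustering, so it also solves the unrelaxed problem.

**Remark 1.** *By (4) and (5), Theorem 3 remains true with any constant number of averaging rounds. This includes the range $s\le5$ suggested in [4].*

**Remark 2.** *The first two terms of (5) must be kept apart. They are merged into $r\,Nm\log(km)$ in [4, Eq. (14)]. For $r=\Theta(\log km)$ and fixed $k$, the merged term exceeds $kNm\log m$ by a factor of order $\log m$, which makes the projection appear necessary.*

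### 4.4 The Projected Algorithm

A projection still saves bits when one wants many averaging rounds. We now prove (G3) for that algorithm as well.

Let $d=\lceil32(c+2)\epsilon^{-2}\ln(km)\rceil$, and let $R$ be an $N\times d$ matrix of independent uniform signs, shared by all nodes as in [4]. The *projected algorithm* runs Algorithm 1 on $X_1R,\dots,X_mR$ with $r=L$ and $s\ge1$. Its last round chooses permutations $P_j$, and it outputs the mean $\bar Z$ of the original matrices $Z_j=P_jX_j$. (Rematching once more before taking this mean, as in [4], amounts to one extra round.)

We need the JL lemma [8] for sign matrices [1]; the Appendix contains a proof.

**Lemma 2.** *With probability at least $1-(km)^{-c}$, every two of the $km$ input rows $u,v$ satisfy*
$$(1-\epsilon)d\,\|u-v\|^2\le\|(u-v)R\|^2\le(1+\epsilon)d\,\|u-v\|^2.\tag{8}$$

**Approximation ratio.** Suppose that (8) holds and that a good index $i$ is sampled. Goodness does not depend on $R$, so this has probability at least $1-\eta-(km)^{-c}$.

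Write $F_R$ for the objective of the projected instance, and $ZR$ for the list $(Z_jR)_j$. Putting $T=Y_l$ in (2) and summing over $l$ gives
$$V(Y)=\frac1{2m}\sum_{j,l}\|Y_j-Y_l\|^2.$$
This identity holds for any list of $m$ matrices of equal size. Applying it to $Z$ and $ZR$, and using (8) row by row, yields $(1-\epsilon)d\,V(Z)\le V(ZR)$. Together with $F(\bar Z)\le V(Z)$, this gives the first step of
$$\begin{aligned}
(1-\epsilon)d\,F(\bar Z)&\le V(ZR)\le F_R(X_iR)\\
&\le\sum_j\|(Y_j^*-Y_i^*)R\|^2\le3(1+\epsilon)d\,\mathrm{OPT}.
\end{aligned}\tag{9}$$
The second step follows from the choice in Step 1 and from (4) for the projected instance. The third holds because $Y^*R$ is an alignment of that instance. The last follows from (8) and (3).

**Communication cost.** We use the protocol of Section 4.2. Every projected matrix sent has $kd$ integer entries in $[-Nm,Nm]$. Every partial objective value, multiplied by $m^2$, is an integer in $[0,4kdN^2m^3]$. Hence each sample or round costs $O(kd\log(Nm))$ bits per edge. Summing the $Z_j$ once at the end costs $O(kN\log m)$ bits per edge. The total is (1), so we have the following theorem, which implies (G3).

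**Theorem 4.** *For every $s\ge1$, the projected algorithm outputs a $3\frac{1+\epsilon}{1-\epsilon}$-approximation with probability at least $1-\eta-(km)^{-c}$. Given the shared matrix $R$, its communication cost on any tree is (1).*

## 5. CONCLUSION

At least half of the input clusterings are 3-approximations, and the communication bound of [4] is large enough to test $O(\log km)$ of them in full. These two facts give the final guarantee of [4], at the same inverse-polynomial failure probability, without dimension reduction. The projection remains useful for running many averaging rounds cheaply.

## APPENDIX

### A. PROOF OF LEMMA 2

This is the standard moment argument (cf. [1]). It is used only for Theorem 4.

Let $w\in\mathbb R^N$ be a unit row vector, and let $\xi$ be one coordinate of $wR$. Then $\mathbb E\,\xi^2=1$. Expand $\xi^{2p}$ and compare each sign with a standard normal variable. Odd moments vanish for both, and the even moments of the normal are at least 1. Hence $\mathbb E\,\xi^{2p}\le(2p-1)!!\le2^pp!$, and for $|t|\le\frac14$,
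$$\mathbb E\,e^{t\xi^2}\le1+t+\sum_{p\ge2}(2|t|)^p\le1+t+8t^2\le e^{t+8t^2}.$$
The $d$ coordinates of $wR$ are independent, so $\mathbb E\,e^{t(\|wR\|^2-d)}\le e^{8dt^2}$. Markov's inequality with $t=\pm\epsilon/16$ gives
$$\Pr\big[\,\big|\|wR\|^2-d\big|>\epsilon d\,\big]\le2e^{-d\epsilon^2/32}\le2(km)^{-c-2}.$$
Apply this to $w=(u-v)/\|u-v\|$ for the at most $\binom{km}{2}$ pairs with $u\ne v$, and take a union bound. For $u=v$, inequality (8) is trivial. □
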